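\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\refer}{\mathrm{ref}}
\newcommand{\tpar}{\mathrm{par}}
\newcommand{\done}{\hfill\rule{1.3ex}{1.3ex}}

\newtheorem{defi}{Definition}
\newtheorem{asum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}

\title{\LARGE \bf Stability of dynamic self-triggered control:\\ a short proof without hybrid Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic self-triggered control (STC) selects each sampling interval from a moving average of past values of a Lyapunov function. Hertneck and Allg\"ower showed that their dynamic STC mechanism stabilizes a nonlinear system on a sublevel set of this function, provided that finitely many dissipation inequalities hold and one of them has a positive decay rate. In this paper, a shorter proof is given, in which no hybrid Lyapunov function is constructed. Between samples, a single quotient is tracked: the margin of the Lyapunov function to an exponential bound, divided by a squared measure of the sampling error. The quotient cannot reach zero before the next sample is due. This yields the inter-sample estimate and the invariance of the sublevel set together, and a scalar induction completes the proof. The mechanism, its sampling intervals and its region of attraction are unchanged. For initial states on the bounding level set, the almost-everywhere decrease condition is read pointwise. The original proof does so tacitly, and an example shows that the statement can fail otherwise.
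\end{abstract}

\section{Introduction}
When a feedback loop is closed over a shared network, every sample consumes communication resources. In self-triggered control (STC), the controller therefore uses each measurement also to schedule the next one \cite{heemels,anta}. For event-triggered control, it is known that a trigger rule with memory can save further samples \cite{girard}. Hertneck and Allg\"ower \cite{source} carried this idea over to STC for nonlinear systems. Their mechanism lets a Lyapunov function $V$ grow temporarily, as long as it stays below the average of its last $m$ sampled values. Their main result, \cite[Theorem~1]{source}, guarantees a minimum sampling interval and asymptotic stability on a sublevel set of $V$.

The proof in \cite{source} builds on the hybrid Lyapunov technique of \cite{carnevale,nesic} and has four stages. First, a Riccati equation is solved for a timer-dependent weight $\phi$. A formula for the time in which $\phi$ falls from $1/\lambda$ to $\lambda$ is quoted from \cite{carnevale}, and $\lambda$ is tuned to the sampling interval. Second, the comparison lemma is applied to $U=V+\gamma\phi W^2$, where $W$ measures the sampling error, and a local argument is iterated to keep the solution where the assumptions hold. Third, fall-back steps and regular steps are estimated separately and combined in a recursion over blocks of $m$ samples. Fourth, state and error are recovered from class $\mathcal K_\infty$ bounds on one function $U$ per parameter set. The follow-up work \cite{robust} offers more compact proofs and includes disturbances. It concerns modified mechanisms, however: the stored values are discounted and one branch of the trigger rule is dropped. Its inter-sample estimate again rests on $\phi$ and $U$.

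In this paper, we prove \cite[Theorem~1]{source} for the original mechanism without $\phi$, $\lambda$ and $U$. The idea is to follow, up to a small regularization, the quotient
\[
p=\frac{\text{exponential bound}-V}{W^2}.
\]
It starts arbitrarily large, and a violation of the bound would drive it to zero. A two-line computation shows that this takes longer than the sampling interval, which replaces the first two stages. One inequality covers all branches of the trigger rule, and one induction replaces the block recursion. The fourth stage reduces to the triangle inequality, because the error is a difference of two states. Apart from calculus and the continuation of solutions of differential equations, we use only the standard chain rule for Lipschitz functions. The hypotheses are those of \cite{source}, with the decrease condition read pointwise for initial states on the bounding level set of $V$ (see Section~\ref{sec_pre}).

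Several ingredients have known origins. Bounding a time span through a Riccati inequality for a quotient is Tabuada's argument for inter-event times \cite{tabuada}, where it is applied to $\norm{e}/\norm{x}$. Our quadratic polynomial and the completion of the square are those of \cite{carnevale,nesic}. Comparing $V$ with the threshold on the whole sampling interval is done in \cite{robust}. The final induction is the simplest case of the discrete Halanay inequality \cite{liz}.

Section~\ref{sec_setup} recalls the model, and Section~\ref{sec_pre} contains the assumptions and the inter-sample estimate. The mechanism and the stability theorem are stated in Section~\ref{sec_main}. Section~\ref{sec_ex} gives an example on the role of the boundary, and Section~\ref{sec_sum} concludes. The two main proofs are in the Appendix.

\subsection*{Notation and definitions}
We write $\mathbb N_0=\mathbb N\cup\{0\}$, $\norm{\cdot}$ for the Euclidean norm and $\ex$ for Euler's number. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\beta\in\mathcal{KLL}$ means that $\beta(\cdot,\cdot,j)$ and $\beta(\cdot,t,\cdot)$ are of class $\mathcal{KL}$ for all $t,j\ge0$. The upper directional derivative of $\psi$ is
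\[
D^+\psi(y;d)=\limsup_{\sigma\downarrow0}\frac{\psi(y+\sigma d)-\psi(y)}{\sigma}.
\]
As in \cite{source}, hybrid solutions are understood in the sense of \cite[Definitions~1--3]{carnevale}, where the flow map is continuous. They need not be unique.

\section{Setup}
\label{sec_setup}
Let $x\in\R^{n_x}$ collect the states of plant and controller. Its last sample $\hat x$ is held constant, and $e=\hat x-x$ is the sampling error. Between samples, $\dot x=-\dot e=f(x,e)$ for a continuous function $f$. The STC mechanism has a memory $\eta$, a timer $\tau$ and a scheduled interval length $\tau_{\max}$. With $\xi=(x,e,\eta,\tau,\tau_{\max})$, the closed loop of \cite{source} is
\begin{equation}
\label{eq_sys}
\begin{cases}
\dot\xi=(f(x,e),-f(x,e),0,1,0), & \tau\le\tau_{\max},\\
\xi^+=(x,0,S(\eta,x),0,\Gamma(x,\eta)), & \tau=\tau_{\max}.
\end{cases}
\end{equation}
The maps $S$ and $\Gamma>0$ are specified in Section~\ref{sec_main}.

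Solutions start with $\tau(0,0)=\tau_{\max}(0,0)\ge0$, so the first sample is taken at $t_0=0$. Let $s_j=(t_j,j)$ be the hybrid time just before the sample at $t_j$. Then $t_{j+1}=t_j+\Gamma(x(s_j),\eta(s_j))$ and
\begin{equation}
\label{eq_err}
e(t,j+1)=x(s_j)-x(t,j+1),\quad t_j\le t\le t_{j+1}.
\end{equation}
We abbreviate $z=(x,e,\eta)$ and $\mathcal A=\{\xi\mid z=0\}$.

\begin{defi}
\label{def_stab}
The set $\mathcal A$ is asymptotically stable with region of attraction $\mathcal R\subseteq\R^{n_x}$ if there is $\beta\in\mathcal{KLL}$ such that every solution with $x(0,0)\in\mathcal R$ and arbitrary $e(0,0)$, $\eta(0,0)$ satisfies, on its whole domain,
\begin{equation}
\label{eq_kll}
\norm{z(t,j)}\le\beta(\norm{z(0,0)},t,j).
\end{equation}
For $\mathcal R=\R^{n_x}$, it is uniformly globally asymptotically stable.
\end{defi}

\section{Preliminaries}
\label{sec_pre}
Fix a locally Lipschitz function\footnote{In \cite{source}, $V$ is introduced on $\mathcal X$. The requirement $\mathcal X\supseteq\{V\le c\}$ has content only if $V$ is also defined outside $\mathcal X$.} $V:\R^{n_x}\to\R_{\ge0}$ and a level $c\in(0,\infty]$, and let $\mathcal R=\{x\mid V(x)\le c\}$. The following is \cite[Assumption~1]{source}, with the sets that the theorem requires.

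\begin{asum}
\label{asum}
There are sets $\mathcal X\supseteq\mathcal R$ and $\mathcal E\supseteq\{\hat x-x\mid\hat x,x\in\mathcal R\}$, a locally Lipschitz $W:\mathcal E\to\R_{\ge0}$, a continuous $H:\mathcal X\times\mathcal E\to\R_{\ge0}$, constants $L,\gamma>0$ and $\epsilon\in\R$, and $\underline\alpha_W,\overline\alpha_W,\underline\alpha_V,\overline\alpha_V\in\mathcal K_\infty$ with the following properties. On $\mathcal E$ and $\mathcal X$, respectively,
\begin{align}
\underline\alpha_W(\norm e)&\le W(e)\le\overline\alpha_W(\norm e),\label{eq_Wb}\\
\underline\alpha_V(\norm x)&\le V(x)\le\overline\alpha_V(\norm x).\label{eq_Vb}
\end{align}
For every $x\in\mathcal X$ and almost every $e\in\mathcal E$,
\begin{equation}
\label{eq_W}
\langle\nabla W(e),-f(x,e)\rangle\le LW(e)+H(x,e).
\end{equation}
For every $e\in\mathcal E$ and almost every $x\in\mathcal X$,
\begin{equation}
\label{eq_V}
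\langle\nabla V(x),f(x,e)\rangle\le-\epsilon V(x)-H^2(x,e)+\gamma^2W^2(e).
\end{equation}
\end{asum}

Such inequalities are transferred to trajectories in the usual way. If $\psi$ is Lipschitz near $y$ and $N$ is a null set outside which $\psi$ is differentiable, then
\[
D^+\psi(y;d)\le\limsup_{y'\to y,\;y'\notin N}\langle\nabla\psi(y'),d\rangle,
\]
see \cite[Theorem~2.5.1 and its corollary]{clarke}. Since $f$ and $H$ are continuous, \eqref{eq_W} and \eqref{eq_V} hold, with $D^+$ on the left, at every interior point $(x,e)$ of $\mathcal X\times\mathcal E$. They therefore bound the time derivatives of $W(e(t))$ and $V(x(t))$ wherever these exist and the solution is in that interior.

The level set $\{V=c\}$ may meet the boundary of $\mathcal X$, where a condition holding almost everywhere can be void. The proof in \cite{source} applies \eqref{eq_V} also to solutions starting at such points. We make this reading explicit. For a parameter set with $\epsilon>0$, inequality \eqref{eq_V} at $e=0$, read pointwise, gives
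\begin{equation}
\label{eq_B}
D^+V(x;f(x,0))<0\quad\text{whenever }V(x)=c,\tag{B}
\end{equation}
and this is all we need. Given such a parameter set, \eqref{eq_B} is automatic if $\mathcal X$ is a neighborhood of $\mathcal R$, or if \eqref{eq_V} is meant for Clarke's derivative on all of $\mathcal X$. By continuity, it is also automatic if $V$ is continuously differentiable and $\mathcal X$ is the closure of an open set, as in the example of \cite{source}. Section~\ref{sec_ex} shows that \eqref{eq_B} cannot simply be omitted.

The sampling intervals are computed from the function
\[
T_{\max}(\gamma,\Lambda)=
\begin{cases}
\arctan(r)/(\Lambda r), & \gamma>\Lambda,\\
1/\Lambda, & \gamma=\Lambda,\\
\operatorname{arctanh}(r)/(\Lambda r), & \gamma<\Lambda,
\end{cases}
\]
of \cite{nesic}, where $\Lambda>0$ and $r=\sqrt{|\gamma^2/\Lambda^2-1|}$. We use it only in the form
\begin{equation}
\label{eq_T}
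T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{d\sigma}{P(\sigma)},\quad P(\sigma)=\sigma^2+2\Lambda\sigma+\gamma^2.
\end{equation}
Indeed, the substitution $u=\Lambda/(\sigma+\Lambda)$ turns this integral into $\Lambda^{-1}\int_0^1(1\pm r^2u^2)^{-1}du$, with the sign of $\gamma-\Lambda$.

The next result takes the place of \cite[Proposition~1]{source}.

\begin{prop}
\label{prop_flow}
Let Assumption~\ref{asum} hold, and let $\Lambda>0$, $\Lambda\ge L+\epsilon/2$ and $0<h<T_{\max}(\gamma,\Lambda)$. Let $(x,e)$ solve $\dot x=-\dot e=f(x,e)$ on $[0,h]$ with $e(0)=0$, and suppose that
\begin{equation}
\label{eq_room}
\ex^{-\epsilon t}V(x(0))<c\quad\text{for }0<t\le h.
\end{equation}
If $V(x(0))=c$, suppose also \eqref{eq_B}. Then
\begin{equation}
\label{eq_flow}
V(x(t))\le\ex^{-\epsilon t}V(x(0))\quad\text{for }0\le t\le h.
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app_flow}.
\end{proof}

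\section{Dynamic STC with stability guarantees}
\label{sec_main}
We now recall the mechanism of \cite{source}, extract the one property of it that matters, and state the theorem. Throughout, Assumption~\ref{asum} holds for parameter sets $(\epsilon_i,\gamma_i,L_i)$, $i=1,\dots,n_\tpar$, with common $V$ and $c$, and $\epsilon_1>0$. The other $\epsilon_i$ may have any sign. The design constants are $m\in\mathbb N$, $\delta\in(0,1)$ and $\epsilon_\refer>0$.

\subsection{The dynamic variable}
The memory $\eta\in\R^{m-1}$ is a shift register for the sampled values of $V$,
\begin{equation}
\label{eq_S}
S(\eta,x)=(\eta_2,\dots,\eta_{m-1},V(x)),
\end{equation}
and is absent if $m=1$. It defines the threshold
\[
C=\min\Big\{c,\;\frac1m\Big(V(x)+\sum_{k=1}^{m-1}\eta_k\Big)\Big\}.
\]

\subsection{Determining the next sampling instant}
Let $\Lambda_1=L_1+\epsilon_1/2$ and $\Lambda_i=\max\{L_i+\epsilon_i/2,1-\delta\}$ for $i\ge2$. Set $T_i=\delta T_{\max}(\gamma_i,\Lambda_i)$, $a_i=\epsilon_\refer-\epsilon_i$ and\footnote{If $V(x)=0$ or $C\le0$, any value in $[-\infty,\infty]$ may be assigned to $\ell$. The proofs do not depend on it.} $\ell=\log C-\log V(x)$. Written as a formula, \cite[Algorithm~1]{source} returns
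\begin{equation}
\label{eq_Gamma}
\Gamma(x,\eta)=\max\{\bar h_1,\dots,\bar h_{n_\tpar}\},
\end{equation}
where $\bar h_1=T_1$ is the fall-back value and, for $i\ge2$,
\[
\bar h_i=
\begin{cases}
\min\{T_i,\ell/a_i\}, & a_i>0,\ C\ge V(x),\\
T_i, & a_i\le0,\ C\ge V(x),\\
T_i, & a_i<0,\ C<V(x),\ \ell/a_i<T_i,\\
0, & \text{otherwise}.
\end{cases}
\]
Define $t_{\min}=T_1$, $t_{\max}=\max_iT_i$ and $\mu=\min\{\epsilon_1,\epsilon_\refer\}>0$. Only the first of the four cases needs attention, since a parameter set with $a_i\le0$ already provides the decay rate $\mu$.

\begin{prop}
\label{prop_rule}
Let $h=\Gamma(x,\eta)$, and let $i$ attain the maximum in \eqref{eq_Gamma}. Then $t_{\min}\le h\le T_i$ and
\begin{equation}
\label{eq_rule}
\ex^{-\epsilon_it}V(x)\le\ex^{-\mu t}\max\{V(x),C\}\quad\text{for }0\le t\le h.
\end{equation}
\end{prop}
\begin{proof}
The bounds on $h$ are immediate, and so is \eqref{eq_rule} if $\epsilon_i\ge\mu$ or $V(x)=0$. Otherwise $i\ne1$ and $a_i>0$. As $\bar h_i>0$, the first case applies. Hence $a_it\le\ell$, that is, $\ex^{-\epsilon_it}V(x)\le\ex^{-\epsilon_\refer t}C$.
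\end{proof}

\subsection{Stability results}
We can now state \cite[Theorem~1]{source}, with the role of the boundary made explicit.

\begin{theo}
\label{theo}
Let Assumption~\ref{asum} hold for $n_\tpar$ parameter sets with common $V$ and $c$, and let $\epsilon_1>0$. Consider \eqref{eq_sys} with $S$ and $\Gamma$ from \eqref{eq_S} and \eqref{eq_Gamma}, for any $m\in\mathbb N$, $\delta\in(0,1)$ and $\epsilon_\refer>0$. Then
\[
t_{j+1}-t_j\ge t_{\min}=\delta T_{\max}(\gamma_1,L_1+\epsilon_1/2)
\]
for all $j$. Under the boundary reading \eqref{eq_B}, the set $\mathcal A$ is asymptotically stable with region of attraction $\mathcal R$. Without \eqref{eq_B}, the same holds with $\{V<c\}$ in place of $\mathcal R$.
\end{theo}
\begin{proof}
See Appendix~\ref{app_theo}.
\end{proof}

For $c=\infty$, condition \eqref{eq_B} is empty, and we obtain \cite[Corollary~1]{source}.

\begin{coro}
If the hypotheses of Theorem~\ref{theo} hold with $c=\infty$, so that $\mathcal R=\R^{n_x}$, then $\mathcal A$ is uniformly globally asymptotically stable.
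\end{coro}

\begin{rema}
The functions $W$ and $H$ may differ between parameter sets. Of \eqref{eq_Wb}, only $W(0)=0$ is used. The map $\Gamma$ enters only through Proposition~\ref{prop_rule}.
\end{rema}

\begin{rema}
The method of \cite{carnevale,nesic} prescribes a weight for $W^2$, which has to be constructed and kept positive. The quotient $p$ is instead the largest weight that the trajectory leaves room for. It is given by a formula, and its positivity is the desired estimate itself.
\end{rema}

\section{Example}
\label{sec_ex}
This example shows why \eqref{eq_V} has to be read pointwise on $\{V=c\}$. Take $n_x=1$, $c=1$ and
\begin{align*}
f(x,e)&=\max\{-x,\,x-3\},\\
V(x)&=\min\{x^2,\,1+(x-3)^2\}.
\end{align*}
Then $\mathcal R=[-1,1]\cup\{3\}$. Choose $\mathcal X=\mathcal R$, $\mathcal E=\R$, $W=|e|$, $H=|f|$ and $\epsilon=\gamma=L=1$. Clearly \eqref{eq_Wb} and \eqref{eq_W} hold, and $x^2/9\le V(x)\le x^2$ on $\mathcal X$. On $[-1,1]$, inequality \eqref{eq_V} reads $-2x^2\le-2x^2+e^2$. Since $\{3\}$ is a null set, Assumption~\ref{asum} is satisfied to the letter. Yet $x=3$ is an equilibrium in $\mathcal R$, so no sampling rule makes $\mathcal R$ a region of attraction.

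\begin{rema}
If $f$ is locally Lipschitz, then local minimizers of $V$ on the level $c$, such as $x=3$ above, are the only points at which \eqref{eq_B} is needed. To see this, suppose in Proposition~\ref{prop_flow} that $V(x(0))=c$ and that $x(0)$ is a limit of points $x_k$ with $V(x_k)<c$. By \eqref{eq_room}, $\epsilon>0$. Thus \eqref{eq_flow} holds for the solutions starting at $(x_k,0)$, and it passes to the limit by continuous dependence.
\end{rema}

\section{Summary and outlook}
\label{sec_sum}
We have given a short proof of the stability theorem for the dynamic STC mechanism of \cite{source}, with its boundary convention made explicit. The quantity $T_{\max}$ appears as a lower bound on the time in which a quotient can fall from infinity to zero, and the rest is an induction on the stored values of $V$. Disturbances were not considered. It would be interesting to see whether the quotient also shortens the analysis of the perturbed systems in \cite{robust}.

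\appendix

\subsection{Proof of Proposition~\ref{prop_flow}}
\label{app_flow}
Write $v(t)=V(x(t))$. By \eqref{eq_room}, $v(0)\le c$. There is $t'\in(0,h]$ with $v<c$ on $(0,t']$, by continuity if $v(0)<c$ and by \eqref{eq_B} if $v(0)=c$. By \eqref{eq_room} and \eqref{eq_T}, every sufficiently small $\kappa>0$ satisfies
\begin{gather}
b(t):=(v(0)+\kappa)\ex^{-\epsilon t}<c\quad\text{on }[t',h],\notag\\
\int_0^{1/\kappa}\frac{d\sigma}{P(\sigma)}>h.\label{eq_kappa}
\end{gather}
We show that $v<b$ on $[0,h]$. Letting $\kappa\to0$ then gives \eqref{eq_flow}.

Suppose instead that $t^*\in(0,h]$ is the first time with $v=b$. On $(0,t^*]$, we then have $v<c$. So $x(t)$ lies in the open set $\{V<c\}\subseteq\mathcal X$, and $e(t)=x(0)-x(t)$ lies in the open set $x(0)-\{V<c\}\subseteq\mathcal E$. Hence \eqref{eq_W} and \eqref{eq_V} apply along the solution. On $[0,t^*]$, set
\[
w=W(e)+\kappa,\qquad p=\frac{b-v}{w^2},\qquad y=\frac{H(x,e)}{w}.
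\]
The function $p$ is Lipschitz and nonnegative, with $p(0)=1/\kappa$ and $p(t^*)=0$. Since $0\le W(e)\le w$, inequalities \eqref{eq_V} and \eqref{eq_W} give, for almost all $t$,
\begin{align*}
\dot p=\frac{\dot b-\dot v}{w^2}-2p\,\frac{\dot w}{w}
&\ge-\epsilon p+y^2-\gamma^2-2p(L+y)\\
&\ge(y-p)^2-P(p),
\end{align*}
where the last step uses $\epsilon+2L\le2\Lambda$. Thus $-\dot p\le P(p)$, and
\[
\int_0^{1/\kappa}\frac{d\sigma}{P(\sigma)}=\int_0^{t^*}\frac{-\dot p}{P(p)}\,dt\le t^*\le h.
\]
This contradicts \eqref{eq_kappa}.\done

\subsection{Proof of Theorem~\ref{theo}}
\label{app_theo}
Proposition~\ref{prop_rule} gives $t_{\min}\le t_{j+1}-t_j\le t_{\max}$. Consider a solution with $x(0,0)\in\mathcal R$, and assume \eqref{eq_B} if $V(x(0,0))=c$. Let $v_j=V(x(s_j))$ for $j\ge0$, and extend this sequence to the left by $(v_{1-m},\dots,v_{-1})=\eta(0,0)$. By \eqref{eq_S}, $\eta(s_j)=(v_{j-m+1},\dots,v_{j-1})$. The threshold $C$ at $s_j$ is therefore at most $\min\{c,M_j\}$, where
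\[
M_j=\max\{|v_{j-m+1}|,\dots,|v_j|\}.
\]

If $v_j\le c$, then the right-hand side of \eqref{eq_rule} is at most $\ex^{-\mu t}\min\{c,M_j\}$, which is less than $c$ for $t>0$. So Proposition~\ref{prop_flow} applies to the selected parameter set, and
\begin{equation}
\label{eq_step}
V(x(t,j+1))\le\ex^{-\mu(t-t_j)}\min\{c,M_j\}
\end{equation}
for $t_j\le t\le t_{j+1}$, as far as the solution is defined. By \eqref{eq_Vb} and \eqref{eq_err}, $(x,e)$ is then bounded, so a maximal solution does reach $t_{j+1}$. Moreover $v_{j+1}<c$. Hence \eqref{eq_step} holds for all $j$, and \eqref{eq_B} is used at most for $j=0$.

Let $\theta=\ex^{-\mu t_{\min}/m}<1$. We claim that $|v_k|\le\theta^kM_0$ for all $k>-m$. This is clear for $k\le0$. If it holds for all $k\le j$, then
\begin{equation}
\label{eq_M}
M_j\le\theta^{j+1-m}M_0,
\end{equation}
and \eqref{eq_step} yields $0\le v_{j+1}\le\theta^mM_j\le\theta^{j+1}M_0$. The claim follows, and with it \eqref{eq_M} for all $j\in\mathbb N_0$.

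Now let $t_j\le t\le t_{j+1}$. By \eqref{eq_Vb} and \eqref{eq_step}, both $x(t,j+1)$ and $x(s_j)$ have norm at most $\underline\alpha_V^{-1}(M_j)$. Their difference is the error, by \eqref{eq_err}. The entries of $\eta(t,j+1)$ are $v_{j-m+2},\dots,v_j$. Therefore
\[
\norm{z(t,j+1)}\le\alpha(M_j),\qquad\alpha(q):=3\underline\alpha_V^{-1}(q)+mq.
\]
We have $t\le(j+1)t_{\max}$ and $M_0\le q+\overline\alpha_V(q)$ for $q=\norm{z(0,0)}$. In view of \eqref{eq_M}, the bound \eqref{eq_kll} thus holds at $(t,j+1)$ with the class $\mathcal{KLL}$ function
\[
\beta(q,t,j)=\alpha\Big(\theta^{(j+t/t_{\max})/2-m}\big(q+\overline\alpha_V(q)\big)\Big).
\]
It also holds at $(0,0)$, because $\beta(q,0,0)\ge q$.\done

\end{document}
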